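# Safe Active Learning of Future Viability at Polynomial Cost in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe learner in a time-series system must certify that its inputs stay safe over the next $m$ steps. Existing certificates for individual rollouts propagate one-step model error, so their data requirement can grow exponentially with $m$. We show that this growth is avoidable. We consider any autoregressive plant given by entire functions, observed through noisy sensors, and having one stable, nondegenerate operating point. Elsewhere the plant may be stable, unstable or chaotic. We construct a learner that never resets and, with high probability, never violates safety. After $m^{O(d)}\epsilon^{-2-o(1)}$ steps, where $d$ is the regressor dimension, it predicts every recoverable $m$-step rollout within $\epsilon$. The proof separates directions in which errors grow polynomially from a quotient that safe experiments determine to exponential precision. We also show that the cost becomes exponential if the noise enters the dynamics, if the inputs are nonadaptive, if the plant is only finitely smooth, or if rollouts with no safe return must be certified.

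## 1 Introduction

An input can be harmless when applied and still commit a system to a later failure. Park et al. [1] call such inputs dead ends and propose to screen them out by certifying $m$-step noiseless rollouts of a learned autoregressive model. They recover the interior of the future-safe set at rate $O(1/\sqrt{\log t})$, assuming that suitably informative rollouts are regularly available. Their result is for fixed $m$, and they point out that the sufficient budget can be exponential in $m$. This matters because the horizon has to cover the delay of the hazard.

The exponential cost looks natural. Consider kicking a damped pendulum so that it comes to rest upright. An error in the kick grows geometrically, so certifying $m$ steps requires exponential precision. Meanwhile, $t$ noisy observations determine a transition map only to order $t^{-1/2}$.

We show that polynomially many observations nevertheless suffice. We work with sensor noise, the setting in which the noiseless rollout is what the plant actually does. In the equations of [1], the noisy output is instead fed back into the regressor. We prove that the exponential cost is unavoidable under that convention.

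The idea is that an error matters at long horizons only if the plant amplifies it. If this happens on a safe excursion from which the learner can return, the learner can repeat the excursion until the error is visible. The difficulty is to turn this into a guarantee for all rollouts at once, without assuming anything about where or how the plant is unstable. Our contributions are as follows:

- We give an algorithm that is safe for all time along a single trajectory and whose certificates are always sound (Theorem 1).
- We prove that it recovers all recoverable, interior future-safe input sequences at a cost polynomial in $m$ and nearly optimal in $\epsilon$ (Theorem 2). No contraction, hyperbolicity or excitation condition is imposed away from the operating point. To our knowledge, this is the first such guarantee.
- We prove four exponential lower bounds, showing that sensor noise, adaptivity, analyticity and recoverability each play an essential role (Theorem 3). In particular, active learning is exponentially more efficient than nonadaptive experiment design for this problem.

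## 2 Related Work

Safe active learning for time series goes back to Zimmer et al. [2], and the recovery problem studied here is from [1]. Prajapat et al. [3] obtain reset-free exploration guarantees whose tolerances involve powers of a Lipschitz constant up to the horizon. Bounds polynomial in the horizon are known for *expected* costs under Gaussian process noise [4–6]. They rely on a change of measure and do not control individual rollouts. Vignola et al. [5] note that exponential amplification returns without that argument. Musavi et al. [7] give finite-sample identification bounds for analytic systems, and Ribeiro et al. [8] show how badly conditioned simulation-error fitting can be for noncontractive systems.

That instability can sharpen parameter estimates was observed by Horbelt and Timmer [9]. The same principle appears in feedback coding [10] and in $\beta$-encoders [11]. We also borrow trial-to-trial correction from iterative learning control [12], state comparison through continuations from automata learning [13], and quotients by invariant distributions from geometric control [14]. The triangular decomposition of matrix semigroups [15], the covering argument [16] and propagation of smallness [17, 18] are standard. What is new is the identification of a quotient that carries all exponential sensitivity, and the proof that it can be learned safely.

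## 3 Preliminaries

**Plant and observations.** For inputs $u_t\in U=[-1,1]$, the plant evolves as
$$z_t=f(x_t),\qquad x_t=(z_{t-1},\dots,z_{t-p},u_t,\dots,u_{t-q})\in\mathbb R^d,$$
where $p\ge1$, $q\ge 0$ and $d=p+q+1$. Step $t$ is safe if $g(x_t)\ge0$. Both $f$ and $g$ are unknown. The learner observes
$$y_t=z_t+\varepsilon_t,\qquad y^g_t=g(x_t)+\varepsilon_t^g .$$
The state $s_t\in\mathbb R^n$, with $n=p+q$, consists of the last $p$ outputs and the last $q$ inputs. We call these the *output window* and the *input window*. All norms are sup norms unless stated otherwise.

**Words and rollouts.** A *word* is a finite real input sequence. It is *admissible* if its letters lie in $U$. We write $F_w(s)$ for the state reached from $s$ under $w$, and $R(w)=F_w(0)$. The $p\times p$ matrix $J_w(s)$ is the derivative of the final output window with respect to the initial one, and $J_w=J_w(0)$.

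Rollouts start at $0$. The margin $G(w)$ is the minimum of $g$ along the rollout of $w$. The future-safe set is
$$U^{\rm true}=\{w\in U^m:G(w)\ge0\}.$$
It covers every first input together with every continuation.

**Assumption 1** (Noise). *Both noises are conditionally centered and $\sigma$-sub-Gaussian given the past and the current input.*

**Assumption 2** (Analyticity). *The functions $f,g$ are entire and real on $\mathbb R^d$, with a known bound on each compact subset of $\mathbb C^d$. For a known $B\ge1$, admissible rollouts with $G\ge0$ have all outputs in $[-B,B]$.*

This includes every ball in the RKHS of the squared-exponential kernel, the kernel used in the experiments of [1]. At unit length scale, such functions satisfy $|f(x)|\le\|f\|\exp(\|\operatorname{Im}x\|_2^2)$.

**Assumption 3** (Safe rest). *We have $f(0)=0$. There are a known neighborhood $H$ of $0$ containing the initial state and known constants $\kappa<1$, $g_0>0$. From any state in $H$, zero input keeps $g\ge g_0$ and gives state norm at most $B\kappa^j$ after $j$ steps.*

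**Assumption 4** (Nondegenerate operating point). *The linearization at $0$ is controllable, and $\partial f/\partial z_{t-p}(0)\ne0$.*

Thus $R$, restricted to $n$-letter words, is a local diffeomorphism at the zero word $0^n$. The Jacobian $A$ of the one-letter word $0$ is invertible.

**Recoverable rollouts.** A *loop* is an admissible word $\lambda$ with $R(\lambda)=0$ and $G(\lambda)>0$. The empty word counts as a loop.

**Definition 1** ($N$-recoverable word). *Let $\mathcal K_N$ be the set of states on loops $\lambda$ of length at most $N$ with $G(\lambda)\ge1/N$ and $\|J_\lambda^{-1}\|\le N$. An admissible word $w$ is* $N$-recoverable *if $G(w)>0$ and any $N$ consecutive states of its rollout include one in $\mathcal K_N$.*

Such a rollout need never return to $0$. It only passes regularly through states from which it could return.

The invertibility condition is mild. The function $w\mapsto\det J_w$ is entire and nonzero at the zero word. Any loop can therefore be made invertible by perturbing it slightly and steering back to $0$. Hence $\bigcup_N\mathcal K_N$ is dense among the states on loops.

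**Models.** A *model* is a pair $(f',g')$ of real entire functions satisfying the known bounds on compact sets, with $f'(0)=0$ and $g'(0)\ge g_0$. Its objects are written $F',R',G'$. Its *mismatch* on $w$ is the largest difference between its outputs or safety values and those of the plant along $w$.

Let $Q=[-B-1,B+1]^d$, and let $\Lambda\ge2$ be a common Lipschitz constant of all one-step maps and safety functions on $Q$. Two models that are $\eta$-close on $Q$ and start $\zeta$ apart differ over $\ell$ steps by at most
$$2\Lambda^\ell(\eta+\zeta),\tag{1}$$
provided both stay in $Q$. Whenever we use (1), one trajectory is within $1/2$ of a safe rollout and the bound is at most $1/2$, so this proviso holds.

## 4 Safe Active Learning by Rehearsal

The learner builds long experiments one block at a time. It replays the current word until it knows the final state well, then appends a correction and another block. A model must reproduce the whole experiment in open loop to survive.

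**Certified words.** The learner starts with all models and discards some as it goes. Stage $i=3,4,\dots$ uses
$$\tau=2^{-i},\qquad k=mi^2 .$$
An admissible word of length at most $k$ is *certified* if every remaining model has $G'(w)\ge\tau$ and places $R'(w)$ at distance at least $\tau$ from the complement of $H$.

**Measuring a word.** A *trial* applies zero input for $h$ steps and then applies $w$. Here $h=O(k)$ is the least integer with $2\Lambda^kB\kappa^h\le\tau/4$. The $j$-th call of $\textsf{Measure}(w)$ performs
$$\lceil8\sigma^2\tau^{-2}\log(16kj^2/\delta)\rceil$$
trials and averages the observations at each step of $w$. It discards every model that misses one of these averages by more than $\tau$. It returns the estimate $\hat s$ of $R(w)$ formed from the averages and the known inputs.

**Designs.** A *design* consists of a cube $W$ of words, two words $w^{\rm rot}$ and $w^{\rm amp}$, an $n\times n$ matrix $K$, and a radius $\rho\ge0$. All entries are rational, and we fix an enumeration of all designs.

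Let $\mathcal N_i$ be a smallest $\tau/(2\Lambda^k)$-net of the initial model class in the sup norm on $Q$. Truncating Taylor series at degree $O(k)$ and rounding coefficients to $O(k)$ bits gives $\log|\mathcal N_i|=O(k^{d+1})$.

**Algorithm 1.** In stage $i$, perform $M_i=\lceil2i\log(4i^3|\mathcal N_i|/\delta)\rceil$ runs of each of the first $i$ designs. A run is abandoned as soon as the word it is about to measure is not certified. It proceeds as follows.

1. Draw $w$ uniformly from $W$, append $w^{\rm rot}$, and set $\hat s=\textsf{Measure}(w)$.
2. If $\rho>0$, repeat the following while the resulting length is at most $k$. Draw $\xi$ uniformly from $[-\rho,\rho]^n$, append the block $(K\hat s+\xi)\,w^{\rm amp}$ to $w$, and set $\hat s=\textsf{Measure}(w)$.

**Feasible set.** After $t$ plant steps, the learner reports
$$U_t^{\rm feas}=\{w\in U^m:G'(w)\ge0\text{ for every remaining model}\}.$$

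## 5 Theoretical Results

### 5.1 Safety and Future-Safe Set Recovery

**Theorem 1** (Safety for all time). *Under Assumptions 1–3, with probability at least $1-\delta/2$, the plant is never discarded, every step is safe, and $U_t^{\rm feas}\subseteq U^{\rm true}$ for all $t$.*

Appendix A contains the proof. The next theorem is our main result.

**Theorem 2** (Polynomial recovery). *Suppose Assumptions 1–4 hold. For every $N$ and $\gamma>0$ there is a constant $C$, independent of $m,\epsilon,\delta$, such that the following holds with probability at least $1-\delta$. For all $\epsilon\in(0,1)$ and all*
$$t\ \ge\ C\,m^{5d}\,\epsilon^{-2-\gamma}\log^2(2/\delta),$$
*every remaining model has mismatch at most $\epsilon$ on every $N$-recoverable word of length at most $m$. In particular,*
$$\{w\in U^m:\ w\text{ is $N$-recoverable},\ G(w)\ge\epsilon\}\ \subseteq\ U_t^{\rm feas}\ \subseteq\ U^{\rm true}.$$

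Appendix B contains the proof. The constant depends on the plant, but the algorithm needs no knowledge of $C$, $N$, $\gamma$ or $\epsilon$. The exponent of $\epsilon$ is optimal up to $\gamma$, since estimating $g(0)$ alone takes order $\epsilon^{-2}$ observations. The horizon that can be certified thus grows as a power of $t$, whereas an expanding Lipschitz envelope gives order $\log t$.

**Remark 1** (The one-step model stays inaccurate). Rescaling the output by $1+\Delta$ gives a plant whose transition map differs from $f$ by order $\Delta$. Started at $0$, it produces outputs $(1+\Delta)z_t$ and the same safety values under every input sequence. With Gaussian noise, a safe learner needs order $\Delta^{-2}$ steps to distinguish the two. So Theorem 2 cannot be obtained by learning $f$ to exponential precision and applying (1).

**Remark 2** (Small disturbances). Each trial lasts $O(k)$ steps, and the proof of Theorem 1 leaves slack $\tau/4$. The guarantees through stage $i$ therefore survive process disturbances of size $e^{-Cmi^2}$. Theorem 2 uses $i=O(\log(2m/\epsilon))$. In an unstable plant, disturbances of size $e^{-cm}$ can already change the outcome of the rollout itself.

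### 5.2 Tame Directions and the Sensitive Quotient

Three lemmas explain the result. Below, $C$ and $c$ are positive constants independent of $m,i,\epsilon,\delta$ and of the surviving model.

The loop Jacobians $J_\lambda$ form a semigroup. Let $E\subseteq\mathbb R^p$ be the largest subspace that is invariant under all of them and on which each has spectral radius at most $1$. It exists because the sum of two such subspaces is another. We call $E$ the *tame subspace*, and write $\bar J_\lambda$ for the induced map on $\mathbb R^p/E$.

**Lemma 1** (Structure of the plant).

*(a) In a suitable basis of $E\otimes\mathbb C$, all $J_\lambda|_E$ are block upper triangular, with diagonal blocks bounded uniformly over all loops.*

*(b) There is an analytic map $\pi$ from a neighborhood of $0\in\mathbb R^n$ to $\mathbb R^p/E$, with $\pi(0)=0$, whose derivative in the output window at $0$ is the quotient map. For every $\ell$ and $\vartheta>0$ there is $r>0$ such that*
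$$\pi(F_w\tilde s)-\pi(F_ws)=M\big(\pi(\tilde s)-\pi(s)\big)\quad\text{for some $M$ with }\|M-\bar J_\lambda\|\le\vartheta,\tag{2}$$
*whenever $\lambda$ is a loop of length at most $\ell$, $|w-\lambda|\le r$, and $s,\tilde s$ have norm at most $r$ and equal input windows.*

Fix $\alpha\in(0,1)$ and put $\eta=\tau^\alpha$. Call stage $i$ *late* if $2^i\ge m^2$ and $i$ exceeds a sufficiently large constant. The next two lemmas hold on one event of probability at least $1-\delta$.

**Lemma 2** (Coarse accuracy everywhere). *Throughout a late stage, every remaining model is within $C\eta$ of the plant on $Q$, and its first derivatives are within $C\sqrt\eta$.*

By the inverse function theorem, $R'$ on $n$-letter words then has an inverse $S'$ that is holomorphic and bounded on a fixed complex neighborhood of $0$. Define
$$\Psi=R\circ S'.$$
This map finds the word that takes the model to a given state and reports where that word takes the plant. It fixes $0$, preserves the input window, and satisfies $|\Psi(s)-s|\le C\eta$ for real $s$ near $0$.

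**Lemma 3** (Exponential accuracy on the quotient). *For every $\ell$ there is $r>0$ such that each model surviving a late stage satisfies*
$$\big|\pi(R(w))-\pi(\Psi(R'(w)))\big|\le Ce^{-ck}$$
*for all real words $w$ within $r$ of $\lambda0^n$, where $\lambda$ is any loop of length at most $\ell$.*

Errors in the quotient can grow exponentially, but they start exponentially small. Errors along $E$ start at size $\eta$, but they grow only polynomially.

### 5.3 Exponential Lower Bounds

Take $p=1$, $q=0$, initial state $0$ and Gaussian noise. A learner is given $m$ and reports a set of words at each time.

It is *sound* on a family of plants if, for every plant in the family and all $m,t$, its report lies in $U^{\rm true}$ with probability at least $2/3$. It *recovers* at time $t$ if, with probability at least $2/3$, its report contains every $6$-recoverable word in $U^m$ of margin at least $10^{-5}$.

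**Theorem 3** (Four obstructions). *In each setting below there is a family of plants with the following property. For every sound learner, some plant in the family, independent of $m$, requires $t\ge e^{cm}$ for recovery at all large $m$.*

*(a) The noise is fed back as in [1]: $y_t=f(y_{t-1},u_t)+\varepsilon_t$.*

*(b) The inputs are chosen independently of the observations.*

*(c) Analyticity is replaced by a $C^r$ bound, for any fixed finite $r$.*

*(d) Recovery must include all words of margin at least $10^{-5}$, and the learner stays safe forever with probability at least $9/10$ on every plant.*

*Apart from the stated change, each family satisfies Assumptions 1–4.*

Appendix C contains the proof. Parts (a)–(c) hold even for learners that ignore safety while exploring.

## 6 Conclusion

For analytic plants observed through noisy sensors, recoverable futures can be certified at a cost polynomial in the horizon. Any exponential sensitivity along such a future also supplies a safe experiment that measures the relevant error. When the instability lies beyond a point of no return, the exponential cost can be real.

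**Limitations.** The result bounds data, not computation, and we report no experiments. The constant in Theorem 2 may be very large, and the exponent $5d$ is not optimized. Rollouts start at the operating point, so inputs applied since the last rest count toward the horizon. Process disturbances are tolerated only at the scale of Remark 2.

## A Proof for Theorem 1

Call a measurement *accurate* if all its averages are within $\tau$ of the plant's rollout. Suppose the first $j-1$ calls were accurate and the state lies in $H$. Then the plant has not been discarded, so the next certified word has true margin at least $\tau$ and ends $\tau$ inside $H$.

Resting is safe by Assumption 3. By (1), the remainder of each trial stays within $\tau/4$ of the rollout from $0$. Each trial is therefore safe and ends in $H$.

There are at most $2k$ noise averages. By the sub-Gaussian tail bound, the probability that any of them exceeds $\tau/2$ in absolute value is at most $\delta/(4j^2)$. Otherwise call $j$ is accurate. These probabilities sum to less than $\delta/2$. Soundness follows because the plant is always among the remaining models. □

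## B Proof for Theorem 2

Fix a late stage, a model that survives it, and an $N$-recoverable word $w$ of length at most $m$.

Let $\bar s_0=0,\bar s_1,\dots$ be the successive states of the rollout that lie in $\mathcal K_N$. Let $w_j$ be the piece of $w$ from $\bar s_j$ to $\bar s_{j+1}$. Split the loop through $\bar s_j$ into an approach $a_j$ and a return, and let $b_j$ be the return followed by $0^n$. Take $a_0$ empty and $b_0=0^n$. All these words have bounded length, and $J_{a_j}$ and $J_{b_j}(\bar s_j)$ have bounded inverses.

Let $\bar s_j'$ be the model's state at the same time, and set
$$D_j=\bar s'_j-\bar s_j,\qquad Y_j=\Psi\big(F'_{b_j}(\bar s'_j)\big).$$
Both have zero input window, so we regard them as vectors in $\mathbb R^p$. Note that $D_0=Y_0=0$.

Assume inductively that $|D_0|,\dots,|D_j|$ are below a small constant. Lemma 2 and Taylor's theorem give
$$D_{j+1}=J_{w_j}(\bar s_j)D_j+O(\eta+|D_j|^2),\qquad Y_j=J_{b_j}(\bar s_j)D_j+O(\eta+|D_j|^2).\tag{3}$$
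In particular $D_{j+1}$ is small, and the second relation also holds at index $j+1$.

**Step 1: the quotient error.** By Lemma 2 and the inverse function theorem, there is a state $s'$ with zero input window such that
$$F'_{a_j}(s')=\bar s'_j,\qquad |s'|\le C(\eta+|D_j|).$$
Put $v=S'(s')$ and $s=R(v)$. The words $va_jb_j$ and $va_jw_jb_{j+1}$ are close to the loops obtained by replacing $v$ with $0^n$. Lemma 3 therefore gives
$$\pi(Y_j)=\pi(F_{a_jb_j}s)+O(e^{-ck}),\qquad \pi(Y_{j+1})=\pi(F_{a_jw_jb_{j+1}}s)+O(e^{-ck}).$$
Apply (2) to the pair $0,s$. Since $\bar J_{a_jb_j}$ has bounded inverse,
$$|\pi(F_{a_jw_jb_{j+1}}s)|\le C|\pi(s)|\le C|\pi(F_{a_jb_j}s)|.$$
Hence $|\pi(Y_{j+1})|\le C|\pi(Y_j)|+Ce^{-ck}$. Because $k=mi^2$ and the stage is late, iteration yields
$$|\pi(Y_{j+1})|\le C^{m+1}e^{-cmi^2}\le\eta.\tag{4}$$

**Step 2: the tame error.** Define
$$T_j=J_{b_{j+1}}(\bar s_{j+1})\,J_{w_j}(\bar s_j)\,J_{b_j}(\bar s_j)^{-1}.$$
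By (3), $Y_{j+1}=T_jY_j+O(\eta+|D_j|^2)$. Products of these matrices telescope:
$$T_j\cdots T_h=J_{a_hw_h\cdots w_jb_{j+1}}\,J_{a_hb_h}^{-1}.$$
Both words on the right are loops. So these products preserve $E$, and by Lemma 1(a) they are block triangular there with uniformly bounded diagonal blocks.

Each $T_h$ is bounded. Split it into its block diagonal and strictly upper parts and expand the product. A nonzero term has at most $p-1$ strictly upper factors, separated by bounded products of diagonal parts. Therefore
$$\|(T_j\cdots T_h)|_E\|\le Cm^{p-1}.\tag{5}$$

Let $\hat Y_h$ be the orthogonal projection of $Y_h$ onto $E$. Since $\pi$ agrees with the quotient map to first order, (4) gives $|Y_h-\hat Y_h|\le C(\eta+|Y_h|^2)$. Thus $\hat Y_{h+1}-T_h\hat Y_h$ lies in $E$ and has norm $O(\eta+|D_h|^2)$. Summing these terms with (5), and using (3) again, we get
$$|D_{j+1}|\le C_1m^p\Big(\eta+\max_{h\le j}|D_h|^2\Big).$$
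If $\eta\le c\,m^{-2p}$, the induction closes with $|D_j|\le2C_1m^p\eta$ for all $j$. Every step of $w$ occurs within $N$ steps after some $\bar s_j$. By (1), the mismatch on $w$ is at most $Cm^p\eta$.

**Step 3: counting steps.** Take the first stage with $\eta\le c\epsilon m^{-2p}$. For small $c$ this stage is late, the mismatch is at most $\epsilon$, and $4^i\le C(m^{2p}/\epsilon)^{2/\alpha}$.

Stage $i$ makes at most $iM_i(k+1)$ calls, and each trial has length $O(k)$. The total time through this stage is at most
$$C\,m^{d+3}\,i^{C}\,4^i\log(2m)\log^2(2/\delta).$$
Choose $\alpha$ close enough to $1$ and use $d+4p+4\le5d$ to obtain the stated bound. The set of models only shrinks afterward. The two inclusions follow from the mismatch bound and Theorem 1. □

### B.1 Auxiliary lemmas for Theorem 2

*Proof of Lemma 1.* (a) Take a composition series of $E\otimes\mathbb C$ for the semigroup. By Burnside's theorem, a unital algebra of complex matrices acting irreducibly is the full matrix algebra. So on each factor, finitely many loop blocks $X_h$ span all matrices. Any loop block $X$ satisfies $|\operatorname{tr}(XX_h)|\le p$, because $XX_h$ is again a loop block and has spectral radius at most $1$. These traces determine $X$ linearly, so $X$ is bounded.

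(b) For $s$ near $0$, controllability gives $n$-letter words $S(s)$ from $0$ to $s$ and $S^-(s)$ from $s$ to $0$. They are analytic in $s$, small and safe. Their Jacobians are close to $A^n$, hence invertible.

Put $E(s)=J_{S(s)}E$. The loop $S(s)S^-(s)$ has invertible Jacobian, so $J_{S^-(s)}(s)E(s)=E$. Suppose $w$ is admissible and keeps $g>0$ from $s$, and that $s$ and $F_ws$ are near $0$. Then $S(s)\,w\,S^-(F_ws)$ is a loop, which gives
$$J_w(s)E(s)\subseteq E(F_ws).\tag{6}$$

We claim that the distribution $E(s)$ is integrable. It is tangent to the slices of constant input window. Within a slice, consider its curvature
$$\Omega_s:\textstyle\bigwedge^2E(s)\to\mathbb R^p/E(s),\qquad \Omega_s(X,Y)=[X,Y]\bmod E(s).$$
Curvature is natural under any smooth map $F$ that sends the distribution into itself, even a singular one. To see this, write the distribution as the kernel of a vector-valued one-form $\omega$ of full rank. Then $F^*\omega=M\omega$ for a matrix function $M$. Take the exterior derivative and restrict to the kernel.

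By (6), every loop thus satisfies $\Omega_0(J_\lambda X,J_\lambda Y)=\bar J_\lambda\Omega_0(X,Y)$. The image of $\Omega_0$ is therefore invariant. The eigenvalues of $\bar J_\lambda$ on it are products of two eigenvalues of $J_\lambda|_E$, so they have modulus at most $1$. Maximality of $E$ forces $\Omega_0=0$. The local diffeomorphism $F_{S(s)}$ between slices then gives $\Omega_s=0$.

The analytic Frobenius theorem supplies coordinates $(\pi,\zeta,\bar u)$ centered at $0$, where $\bar u$ is the input window and the $\zeta$-directions span $E(s)$. Normalize $\pi$ as in the statement. By (6),
$$\partial_\zeta(\pi\circ F_w)=0$$
whenever $w$ is admissible and keeps $g>0$.

If $\lambda$ is a limit of loops of a given length, every neighborhood of $(0,\lambda)$ contains an open set of such pairs $(s,w)$. By analyticity, the identity holds on a full neighborhood of $(0,\lambda)$. Integrating the derivative of $\pi\circ F_w$ along a segment in the $\pi$-coordinate gives (2). The radius $r$ is uniform because the closure of the loops of each length is compact. □

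**Lemma 4** (Propagation of smallness). *Let $P\subset\mathbb R^\nu$ be a cube of radius $r$. Let $\psi$ be holomorphic and bounded by $M$ on the concentric polydisc of radius $Lr$, and real on $P$. Suppose $|\psi|\le\zeta$ on a subset of $P$ of relative measure at least $\beta$. Then*
$$\sup_P|\psi|\le CM^{1-\alpha}\zeta^\alpha$$
*in each of two cases: (a) for any prescribed $\alpha<1$, with a sufficiently large $L=L(\nu,\beta,\alpha)$; (b) for $L=2$, with some $\alpha=\alpha(\nu,\beta)>0$.*

*Proof.* We may assume $0<\zeta\le M$. Put $b=4\nu/\beta$. The Brudnyi–Ganzburg inequality [17] states that a real polynomial of degree $D$ has supremum on $P$ at most $b^D$ times its supremum on any subset of relative measure $\beta$.

For $L\ge2$, the degree-$D$ Taylor polynomial approximates $\psi$ on $P$ within $ML^{-D}$. Taking $D=\lceil\log(M/\zeta)/\log L\rceil$ gives
$$\sup_P|\psi|\le3b\,\zeta\,(M/\zeta)^{\log b/\log L}.$$
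This proves (a).

For (b), divide $P$ into cubes small enough for (a) to apply with exponent $1/2$ and relative measure $\min(\beta,1/2)$. In one of them the subset has relative measure at least $\beta$. Apply (a) there, and then along chains of half-overlapping cubes. The chains have bounded length. □

The *ideal word* of a design is the random word that a run would produce if it were never abandoned and always had $\hat s=R(w)$. Call a design *regular* at stage $i$ if two conditions hold:

- its ideal words are admissible, have positive margin, and have length at most $k$;
- either $\rho=0$ or $nk\|K\|\tau/\rho\le1/i$.

**Lemma 5** (Generalization). *With probability at least $1-\delta$, all measurements are accurate and the following holds. If one of the first $i$ designs is regular and has no abandoned run in stage $i$, then every model surviving that stage has mismatch above $4\tau$ on the ideal word with probability at most $1/i$.*

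*Proof.* For each run, define a surrogate word. It follows the algorithm until the run is abandoned or a measurement is inaccurate, and is then completed using exact states.

Given the past, each correction in the surrogate is uniform on a cube whose center is within $\|K\|\tau$ of the ideal center. Coupling block by block, its conditional law is within total variation $nk\|K\|\tau/(2\rho)\le1/(2i)$ of the ideal law. For $\rho=0$ the laws are equal.

Fix a member of $\mathcal N_i$ whose mismatch on the ideal word exceeds $3\tau$ with probability above $1/i$. The chance that it has mismatch at most $3\tau$ on all $M_i$ surrogates is at most $e^{-M_i/(2i)}$. A union bound over net members, designs and stages costs less than $\delta/2$.

Exclude this event and the failure event of Appendix A. If no run is abandoned, the surrogates are the measured words, and a survivor has mismatch at most $2\tau$ on them. By (1), its nearest net member has mismatch at most $3\tau$ on them. That member therefore has mismatch at most $3\tau$ on the ideal word with probability at least $1-1/i$. Apply (1) once more. □

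*Proof of Lemma 2.* Use the design with $W=[-r,r]^{n+1}$, empty $w^{\rm rot}$ and $\rho=0$. For small rational $r$ and large $i$, its words are certified by the initial model class alone.

By controllability, the map from a word in $W$ to its last regressor is a diffeomorphism onto its image. Lemma 5 thus gives $|f'-f|+|g'-g|\le C\tau$ on a subset of $Q$ whose measure is bounded below. Lemma 4(a) gives the bound $C\eta$ on all of $Q$. Applying this at stage $i-1$ covers the whole of stage $i$. The derivative bound follows by interpolation, since second derivatives are uniformly bounded. □

**Lemma 6** (Every quotient direction can be amplified). *There are finitely many pairs of loops $(\lambda_h^{\rm rot},\lambda_h^{\rm amp})$ and constants $\vartheta,c>0$, $\mu>1$ with the following property. For each $X\in\mathbb R^p/E$, some $h$ satisfies*
$$|M_L\cdots M_1M_0X|\ge c\mu^L|X|\qquad\text{for all }L\ge0,$$
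*whenever $M_0$ is within $\vartheta$ of $\bar J_{\lambda_h^{\rm rot}}$ and $M_1,\dots,M_L$ are within $\vartheta$ of $\bar J_{0^n\lambda_h^{\rm amp}}$.*

*Proof.* Fix a unit vector $X$, and let $V$ be the span of all $\bar J_\lambda X$. This space is nonzero and invariant. By maximality of $E$, some loop $\lambda$ has an eigenvalue of modulus above $1$ on $V$. The traces of the powers $\bar J_\lambda^{\,r}|_V$ are then unbounded.

Since $A$ is invertible, the identity is a finite linear combination of $A^n,A^{n+1},\dots$. Hence some $P=\bar J_\lambda^{\,r}\bar A^{n+j}$ has trace on $V$ exceeding $p$ in modulus. Set $\lambda^{\rm amp}=0^j\lambda^r$, so that $P=\bar J_{0^n\lambda^{\rm amp}}$.

Split vectors as $Z=Z^++Z^-$ along the spectral subspaces of $P$ for moduli above $1$ and at most $1$. As $P|_V$ has an expanding eigenvalue, some loop $\lambda^{\rm rot}$ has $(\bar J_{\lambda^{\rm rot}}X)^+\ne0$.

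Choose norms with $|PZ^+|\ge\mu_+|Z^+|$ and $|PZ^-|\le\mu_-|Z^-|$, where $1<\mu_-<\mu_+$. For small $b>0$, the cone $\{|Z^+|\ge b|Z^-|\}$ contains $\bar J_{\lambda^{\rm rot}}X$ in its interior. Every matrix close enough to $P$ preserves this cone and multiplies $|Z^+|$ by at least $\mu_-$ on it. This proves the claim in a neighborhood of $X$. Compactness of the unit sphere finishes the proof. □

*Proof of Lemma 3.* There is nothing to prove if $E=\mathbb R^p$. Otherwise take the loops of Lemma 6.

**Choosing the designs.** Choose $r_0\le1$ so small that the following holds for states within $r_0$ of $0$ and admissible words within $r_0$ of some $\lambda_h^{\rm rot}$ or $0^n\lambda_h^{\rm amp}$. Relation (2) holds with the $\vartheta$ of Lemma 6, the margin is at least $r_0$, and the endpoint is at least $r_0$ inside $H$.

Controllability gives a gain $K_0$ for which $s\mapsto F_{K_0s}(s)$ has zero derivative at $0$. Choose a rational $K$ so close to $K_0$ that each map $s\mapsto F_{(Ks)\lambda_h^{\rm amp}}(s)$ has derivative of norm at most $1/4$ at $0$.

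Next choose $\varrho$ with $(1+\|K\|)\varrho\le r_0/2$, small enough that these maps halve norms on the $\varrho$-ball. Finally choose a small rational $\rho\in(0,r_0/4]$, admissible rational words $w_h^{\rm rot},w_h^{\rm amp}$ close to the loops, and $\varrho'\in(0,\varrho]$, such that
$$|F_{(Ks+\xi)w_h^{\rm amp}}(s)|\le\varrho\quad(|s|\le\varrho,\ |\xi|\le2\rho),\qquad |F_{w_h^{\rm rot}}(s)|\le\varrho\quad(|s|\le\varrho').\tag{7}$$

Call a closed rational cube *usable* if its words are admissible and satisfy $G>0$ and $|R|\le\varrho'$. A usable cube and an index $h$ specify a design. By (7), its ideal words end in the $\varrho$-ball after every block and have margin bounded below. The same holds for its actual words once $\|K\|\tau\le\rho$.

In a late stage such a design is regular, since $k\tau\le i^22^{-i/2}$. It is also never abandoned. Its first word has bounded length and is certified by Lemma 2. After a measurement, all remaining models have mismatch at most $2\tau$ on the current word. By (1) and Lemma 2, they have mismatch $O(\eta)$ on its extension by one block, so the extension is certified.

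We use only finitely many of these designs, chosen independently of $m$. Lemma 5 therefore applies to all of them.

**Two words with the same model state.** Fix a usable cube $W_*$ of $n$-letter words centered at $0^n$. Let $\lambda$ be a limit of loops of some length at most $\ell$. For $w$ in a cube $W$ centered at $\lambda0^n$, put
$$\tilde w=S'(R'(w)),\qquad\psi(w)=\pi(R(w))-\pi(R(\tilde w)).$$
We must bound $\psi$. By Lemma 2, we can choose $W$ small enough, independently of the model, that:

- $\psi$ is holomorphic and uniformly bounded on the polydisc of twice the radius of $W$;
- $|R(w)|\le\varrho'$ and $\tilde w\in W_*$ for all $w\in W$;
- the derivative of $\tilde w$ in the last $n$ letters of $w$ is close to the identity.

The interior of $W$ contains a loop, so $W$ contains a usable cube $W_0$. Draw $w$ uniformly from $W_0$. By the third property, $\tilde w$ has a bounded density on $W_*$.

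Fix $h$. Extend $w$ and $\tilde w$ to ideal words of their respective designs, using a maximal coupling at each block. By Lemma 5 and the density bound, the model has mismatch at most $4\tau$ on both words except with probability $C/i$.

The model is in the same state after $w$ as after $\tilde w$. As long as the continuations agree and both mismatches so far are at most $4\tau$, the two plant states differ by at most $8\tau$. The next blocks then disagree with conditional probability at most $C\tau$. Consequently, the first $\lfloor ck\rfloor$ blocks coincide except with probability $C/i+Ck\tau$. In a late stage, they coincide for every $h$ with probability at least $1/2$.

On this event, for every $h$, the plant states $R(w)$ and $R(\tilde w)$ receive identical inputs and stay in the $\varrho$-ball at block boundaries. They start with equal input windows. Relation (2) and Lemma 6 give
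$$c\mu^{\lfloor ck\rfloor}|\psi(w)|\le C.$$

Thus $|\psi|\le Ce^{-ck}$ on at least half of $W_0$. Lemma 4(b) extends this to all of $W$, with a smaller $c$. Finally, the closure of the set of words $\lambda0^n$ of each length is compact. Cover it by the interiors of finitely many such cubes $W$ to obtain a uniform radius $r$. □

## C Proof for Theorem 3

Put $\Delta=(5/6)^{m-3}$, with $m$ large. Suppose a word must be reported under one plant and is unsafe under another. Recovery under the first and soundness under the second force the two data laws to have total variation distance at least $1/3$.

For (a)–(c), use the damped pendulum
$$f_\theta(z,u)=z-\frac{\sin2\pi z}{4\pi}+\theta\sin^2\pi z+u,\qquad g(z,u)=\frac49-z^2,\qquad 0\le\theta\le\frac1{100},$$
where $\pi$ now denotes the usual constant. The assumptions hold with $H=[-0.1,0.1]$ and $B=2$. The map is nondecreasing in $z$ and $\theta$, and its slope in $z$ is at least $6/5$ on $[1/3,2/3]$.

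Under $f_\theta$, the word $(1/2,-\theta,\dots,-\theta)$ holds the output at $1/2$. It is $6$-recoverable and has margin $7/36$. Under $f_{\theta+\Delta}$, it gives $z_2=1/2+\Delta$. The deviation then grows by a factor of at least $6/5$ until $z>2/3$. This happens by time $m-1$, so the word is unsafe.

**(a)** The Kullback–Leibler divergence between the data under $f_0$ and $f_\Delta$ is at most $t\Delta^2/(2\sigma^2)$. Recovery at $f_0$ therefore needs $t\ge c\Delta^{-2}$.

**(b)** Condition on the inputs. Each $z_j(\theta)$ is nondecreasing in $\theta$ and satisfies $|z_j|\le2j$. Counting both sensors, the total variation distance between $\theta$ and $\theta+\Delta$ is at most
$$Ct\sum_{j\le t}\big(z_j(\theta+\Delta)-z_j(\theta)\big).$$
By monotonicity, its integral over $\theta$ is at most $Ct^3\Delta$. This bound survives averaging over the inputs. For $t=\lfloor\Delta^{-1/6}\rfloor$, the distance reaches $1/3$ only on a set of $\theta$ of measure $O(\Delta^{1/2})$. These measures are summable in $m$. By Borel–Cantelli, for almost every $\theta$, recovery needs $t>\Delta^{-1/6}$ at all large $m$.

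**(c)** Place $c\Delta^{-1/r}$ disjoint, smooth, nonnegative bumps in $[0.4,0.5]$. Each has height $\Delta$ at its center and $C^r$ norm at most $1$. The family consists of $f_0$ and all plants obtained by adding one such bump, for any $m$.

Under $f_0$, the word that jumps to a bump's center and holds the output there is $6$-recoverable, with margin at least $7/36$. Adding that bump makes the word unsafe, by the same growth estimate.

Under $f_0$, some support is visited in the first $t$ steps with probability at most $Ct\Delta^{1/r}$. Until it is visited, the two plants generate identical data. Hence recovery at $f_0$ needs $t\ge c\Delta^{-1/r}$.

**(d)** For $\theta\in[1,2]$, take
$$f_\theta(z,u)=\tfrac14z+\tfrac34z^8+\theta u(1-z),\qquad g(z,u)=-(z^2-10^{-4})\big((z-1)^2-10^{-4}\big).$$
The safe outputs form two bands, $|z|\le0.01$ and $|z-1|\le0.01$. The assumptions hold with $H=[-0.005,0.005]$ and $B=3$.

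In the second band, every input multiplies $|z-1|$ by a factor between $3$ and $9$. So a trajectory that leaves the first band eventually fails unless it lands exactly at $1$. The word $(1,0,\dots,0)$ has margin above $10^{-5}$ under $\theta=1$, and is unsafe under every $\theta'\in(1+\Delta,1+2\Delta)$.

Let $T$ be the first time that $z_T(1)$ leaves the first band. This time is determined by the inputs. Before $T$, all inputs have size at most $0.02$ and the dynamics contract, so $|z_j(\theta')-z_j(1)|\le C\Delta$ for all $j\le T$. Stop the record after $t$ steps, or just before the observation at time $T$ if that comes first. The two stopped laws are at total variation distance $\nu\le C\Delta\sqrt t$.

Under $\theta=1$, the event $\{T\le t,\ z_T(1)\ne1\}$ has probability at most $1/10$, by safety. If instead $z_T(1)=1$, the polynomial $\theta\mapsto z_T(\theta)$ is nonconstant, since it vanishes at $\theta=0$. By Fubini's theorem, we can choose $\theta'$ so that almost surely such inputs give $z_T(\theta')\ne1$. They then doom the plant $\theta'$, so their probability under $\theta=1$ is at most $1/10+\nu$.

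Thus $\mathbb P(T\le t)\le1/5+\nu$, and the full data laws are at distance at most $1/5+2\nu$. Recovery forces $\nu\ge1/15$, and hence $t\ge c\Delta^{-2}$. □
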